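\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ah}{\widehat{\mathcal A}}
\newcommand{\Vh}{\widehat V}
\newcommand{\U}{\mathcal U}
\newcommand{\Sel}{\mathcal S}
\newcommand{\M}{\mathcal M}
\newcommand{\Gl}{\underline\Gamma}
\newcommand{\Gu}{\overline\Gamma}
\newcommand{\Ot}{\widetilde O}
\newcommand{\err}{\widetilde O(n^{-1/2})}

\begin{document}

\title{Independent Nulls Are Not Enough:\\ The Worst-Case False Discovery Rate of the LARS-Based T-Rex Selector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

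\begin{abstract}
The false discovery rate (FDR) guarantee of the Terminating-Random Experiments (T-Rex) selector rests on three assumptions. One concerns the data: every null predictor is independent of all other predictors. The other two concern the selector's own output. We show that the assumption on the data alone provides no FDR control. For every number $K\ge3$ of random experiments and every target level $\alpha<1/4$ ($\alpha<0.45$ for the default $K=20$), we construct sparse high-dimensional Gaussian linear models in which the FDR of the LARS-based selector, with its published calibration, tends to one. The active predictors are strongly correlated, but nulls and dummies are exactly exchangeable. A second example shows that, for $\alpha<1/2$ and a suitable fixed termination step, letting $K\to\infty$ does not help. The cause is the deflation step of the error estimator. If the weights in this step are bounded below by $\kappa$, then, for the same $K$ and $\alpha$ as in the first example and with as many dummies as predictors, the asymptotic worst-case FDR lies between $\min\{1,\alpha/\kappa\}$ and $(1+\sqrt2)\alpha/\kappa$. Finally, for independent Gaussian predictors, many strong signals and $\eta$ dummies per predictor, the limiting FDR is exactly $\min\{1,\alpha/(1-(\eta/(\eta+1))^K)\}$, provided that the undefined terms $0/0$ of the estimator are read as zero.
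\end{abstract}

\section{Introduction and Motivation}

The T-Rex selector~\cite{trex} performs variable selection with millions of candidates. It runs a forward selection method $K$ times, each time with $L$ fresh dummy predictors, and stops a run when $T$ dummies have entered. The variables that collect enough votes are reported. An estimate of the false discovery proportion (FDP) determines $T$ and the voting level. This estimate has since been used with virtual dummies~\cite{virtual}, generalized linear models~\cite{glm} and greedy solvers~\cite{greedy}. It is regarded as conservative, and a less conservative replacement has been proposed~\cite{learned}.

The FDR theorem in~\cite{trex} uses three assumptions, which are stated in its supplement. Assumption A-1 requires the nulls to be mutually independent and independent of the active variables. Assumption A-2 is a stochastic bound on the number of selected nulls. Assumption A-3 says that the active variables can be ignored in one part of the FDP estimate. Only A-1 is a condition on the data as such, so the natural improvement of the theorem would be FDR control under A-1 alone. There are good reasons to expect this. For the Benjamini--Hochberg method, the corresponding condition on the null $p$-values suffices, however the other $p$-values depend on each other~\cite{bh}. Even mutual independence of the null $p$-values alone gives the bound $\alpha(1+\log(1/\alpha))$~\cite{su}. For a single run with exchangeable dummies, a counting rule controls the FDR~\cite{wbc}.

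The reported failures of the T-Rex selector all lie outside A-1. They were found in simulations with correlated nulls, which independent dummies do not imitate~\cite{da,adaptive,greedy}. Two related effects of voting are also known. Correlated variables split their votes in stability selection~\cite{shah,faletto}. Moreover, voting can retain a stable null while discarding unstable true variables, as Nir and Keinan show for an artificial randomized selector~\cite{nir}. Our first construction uses vote splitting, but it has to produce it with the actual LARS algorithm on Gaussian data, and it has to defeat an FDP estimate that is calibrated by exact dummies.

We obtain the following results for the LARS-based selector in Gaussian linear models that satisfy A-1.
\begin{enumerate}[label=\arabic*.]
\item For every $K\ge3$ and $\alpha<1-(\lfloor K/2\rfloor+1)/K$, the FDR of both calibration algorithms of~\cite{trex} (the first with $L=p$) can tend to one, at any signal-to-noise ratio (Theorem~\ref{thm:main}). Hence no fixed reduction of the nominal level restores FDR control.
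\item For $\alpha<1/2$, a suitable fixed $T$ and $K\to\infty$, which is the regime of~\cite[Thm.~1]{trex}, the FDR can be arbitrarily close to one with a bounded number of active variables (Theorem~\ref{thm:infinite}).
\item If terms $0/0$ in the estimate are read as zero, finite $K$ inflates the FDR even when \emph{all} predictors are independent. For many strong signals we determine the exact limit. It shows that $K$ must grow at least linearly in $L/p$ to keep the inflation small (Theorem~\ref{thm:iid}).
\item For $K$ and $\alpha$ as in the first result and $L=p$, bounding the deflation weights below by $\kappa$ gives an asymptotic worst-case FDR within a factor $1+\sqrt2$ of $\min\{1,\alpha/\kappa\}$ (Theorem~\ref{thm:floor}).
\end{enumerate}
To our knowledge, these are the first proofs that the selector fails under A-1. They do not concern models in which A-2 and A-3 also hold. They show that the guarantee cannot survive the removal of these two assumptions.

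Notation: Vectors and matrices are bold, $x_+=\max\{x,0\}$, and $\bs e(\theta)=(\cos\theta,\sin\theta)^\top$. A random quantity is $\Ot(a_n)$ if, for some constant $C$, its norm is at most $a_n\log^C n$ with probability tending to one, simultaneously for all values of its indices.

Organization: Section~\ref{sec:selector} fixes the model and recalls the selector. Section~\ref{sec:main} presents the construction and proves the four theorems. Section~\ref{sec:conclusion} concludes. Three lemmas are proved in the Appendix.

\section{The T-Rex Selector with Independent Nulls}\label{sec:selector}

\subsection{Model and FDR}

\begin{defn}[Independent nulls]
The class $\M$ consists of the models $\bs y=\bs X\bs\beta+\bs\epsilon$ with the following properties. The rows of $\bs X\in\mathbb R^{n\times p}$ are i.i.d.\ $\mathcal N(\bs0,\bs\Sigma)$, where $\bs\Sigma$ is nonsingular with unit diagonal. The noise $\bs\epsilon\sim\mathcal N(\bs0,\bs I)$ is independent of $\bs X$. If $\beta_j=0$, then $\Sigma_{jj'}=0$ for all $j'\ne j$.
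\end{defn}

Variable $j$ is null if $\beta_j=0$ and active otherwise. There are $p_0$ nulls and $p_1$ actives, and $\mathrm{SNR}=\bs\beta^\top\bs\Sigma\bs\beta$. Dummies have i.i.d.\ standard normal entries. Thus A-1 holds, and the nulls and dummies are i.i.d.\ given the actives and $\bs y$. The FDP is the fraction of nulls in the selected set, and is zero for the empty set. The FDR is its expectation over design, noise and dummies. All limits in $n$ are taken along an arbitrary sequence $p=p_n$ with
\begin{equation}\label{eq:regime}
p/n\to\infty,\qquad \log p=O(\log n).
\end{equation}

\subsection{Forward Variable Selection}

As in~\cite{trex}, we use LARS~\cite{lars} without the Lasso modification. The response and the columns are centered, and the columns $\bs x_j$ are scaled to unit norm. Centering amounts to having $n-1$ i.i.d.\ rows, so we omit it and write $n$ for $n-1$.

LARS produces a continuous residual path $\bs r(\lambda)$ as the level $\lambda$ decreases. The fit $\bs y-\bs r(\lambda)$ lies in the span of the included columns, $\|\bs r(\lambda)\|\le\|\bs y\|$, and
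\begin{equation}\label{eq:lars}
|\ip{\bs x_j}{\bs r(\lambda)}|\le\lambda\quad\text{for all }j.
\end{equation}
A column enters when its constraint becomes tight. The constraint then stays tight with the same sign.

\subsection{FDP Estimate and Calibration}

Let $\Phi_t(j)$ be the fraction of the $K$ experiments in which variable $j$ enters before the $t$th dummy, with $\Phi_0=0$. For $K=\infty$ it is the conditional probability of this event given $(\bs X,\bs y)$. Put $\Delta\Phi_t=\Phi_t-\Phi_{t-1}$ and $\Ah(v,T)=\{j:\Phi_T(j)>v\}$ for $v\in[0.5,1)$. By Definitions~5 and~6 of~\cite{trex}, the estimated number of nulls in $\Sel=\Ah(v,T)$ is
\begin{equation}\label{eq:vhat}
\Vh=\sum_{j\in\Sel}\big(1-\Phi_T(j)\big)+\sum_{t=1}^Tw_t\varrho_t,\qquad
w_t=\frac{p-\sum_{j=1}^p\Phi_t(j)}{L-t+1},\qquad
\varrho_t=\frac{\sum_{j\in\Sel}\Delta\Phi_t(j)}{\sum_{j\in\Ah(0.5,T)}\Delta\Phi_t(j)}.
\end{equation}
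Here $w_t$ estimates the number of nulls that enter in step $t$. The deflation charges the set $\Sel$ only the \emph{share} $\varrho_t$ of this number. Since LARS includes at most $n$ columns,
\begin{equation}\label{eq:w}
(p-n)/L\le w_t\le p/(L-t+1).
\end{equation}
We call step $t$ \emph{empty} if the denominator of $\varrho_t$ vanishes. The formula in~\cite{trex} leaves this case undefined. Except in Theorem~\ref{thm:iid}, we allow any value $\varrho_t\in[0,1]$ for an empty step.

The set $\Sel$ is \emph{feasible} if $\Vh\le\alpha\max\{|\Sel|,1\}$. We write $\U_T=\Ah(1-1/K,T)$ for the \emph{unanimous set}. There are three selection rules in~\cite{trex}, each of which returns the empty set if nothing is feasible.
\begin{enumerate}[label=\arabic*.]
\item The \emph{fixed-$T$ rule} (Definition~7 there) returns the largest feasible set $\Ah(v,T)$.
\item The \emph{calibrated selector} (Algorithm~1) increases $T$ from one until $\U_T$ is infeasible or $T=L$. It returns a largest feasible set over the visited $T$ and $v=0.5,0.5+1/K,\dots,1-1/K$. Our proofs hold whether or not the first infeasible $T$ counts as visited.
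\item The \emph{extended selector} (Algorithm~2) starts with $L=p$ and increases $L$ only if $\Ah(0.75,1)$ is infeasible. It then runs the calibrated selector with $T\le\lceil n/2\rceil$.
\end{enumerate}

\subsection{Problem Statement}

We ask for the largest FDR of these rules over $\M$. To locate the source of the error, we embed~\eqref{eq:vhat} in a family of estimates.

\begin{defn}[Floor]
The selector \emph{with floor} $\kappa\in[0,1]$ uses $\max\{\kappa,\varrho_t\}$ in place of $\varrho_t$ in~\eqref{eq:vhat}.
\end{defn}

The published selector has $\kappa=0$, and $\kappa=1$ switches the deflation off. We set $\alpha/0=\infty$.

\section{Main Results}\label{sec:main}

The shares in~\eqref{eq:vhat} distribute the cost of the nulls over all variables with a majority of the votes, including those that are never selected. We will construct many active variables that obtain a bare majority and no more. They take over almost the whole cost, so that the unanimous nulls are selected almost free of charge.

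\subsection{A Family of Designs and Its Solution Paths}

Fix integers $B,\eta\ge1$ and $G\ge0$, a mesh $q>0$ and an $\mathrm{SNR}>0$. Each \emph{block} $g\le G$ has a \emph{target time} $u_g>0$ and is either a \emph{singleton} or a \emph{fan}. None of these parameters depends on $n$. Let $L=\eta p$, and define $\ell\sim\sqrt{2\log L}$ by $L\,\mathbb P(|\mathcal N(0,1)|>\ell)=1$. Put
\[
\varsigma=\ell^{-2},\qquad s=\frac{2\varsigma}{1+\varsigma^2},\qquad c=\frac{1-\varsigma^2}{1+\varsigma^2},\qquad
\delta=\frac{\varsigma}{\ell^2\sqrt n},\qquad \lambda_g=\ell-\frac{\log u_g}{\ell}.
\]
Then $c^2+s^2=1$ and $s/(1+c)=\varsigma$. Let $\Theta_g=\{0\}$ for a singleton and $\Theta_g=q\delta\mathbb Z\cap[-1,1]$ for a fan.

One observation is generated from independent standard normal variables $F_i,U_g,U_g',\epsilon$. The active predictors are the \emph{strong} variables $F_1,\dots,F_B$ and the block members $X_{g,\theta}$, $\theta\in\Theta_g$, where
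\begin{equation}\label{eq:model}
X_{g,\theta}=-cF_1+s\,(U_g\cos\theta+U_g'\sin\theta),\qquad
Y=a\sum_{i=1}^BF_i+\sum_{g=1}^Gb_gU_g+\epsilon,\qquad b_g=\frac{\lambda_g}{\varsigma\sqrt n}.
\end{equation}
The number $a>0$ solves $Ba^2+\sum_gb_g^2=\mathrm{SNR}$, which is possible for large $n$. All other predictors are independent standard normal nulls.

This is a linear model in which all the listed actives have positive coefficients. Indeed, $\Theta_g$ is symmetric, so we can give every member of block $g$ the coefficient $\beta_g=b_g/(s\sum_{\theta\in\Theta_g}\cos\theta)$ and give $F_1$ the coefficient $a+c\sum_g|\Theta_g|\beta_g$. We have $p_1=O(\sqrt n\log^2n)$. Without fans, the model belongs to $\M$. Fans make $\bs\Sigma$ singular, which Lemma~\ref{lem:perturb} repairs.

The design serves two purposes. A block member is close to $-F_1$, so it must make up a gap of about $2\lambda$ to enter with a positive sign. This shrinks the noise in its entry level by the factor $\varsigma$, and we can prescribe when it enters. Within a fan, the grid is so fine that the dummies decide \emph{which} member enters first. We call this member the \emph{leader}.

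We measure progress along a path by the \emph{time} $\tau(\lambda)=\exp(\ell(\ell-\lambda))$, so that $\tau(\lambda_g)=u_g$.

\begin{lem}[Limiting paths]\label{lem:paths}
Fix a finite $K$ and a positive $\bar u>\max_gu_g$. The nulls and dummies carry i.i.d.\ standard normal scores $Z_j$, those of the dummies being independent of $(\bs X,\bs y)$, for which the following statements hold as $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item With probability tending to one, every experiment behaves as follows up to time $\bar u$. The strong variables enter first. A null or dummy $j$ enters at time $\tau(|Z_j|)+o(1)$. The first member of block $g$ enters at time $u_g+o(1)$. At most one more member of a fan enters, and it is a grid neighbor of the leader.
\item The times $\tau(|Z_j|)$ converge to independent Poisson processes. The nulls have rate $1/\eta$. The dummies of experiment $k$ have rate one and arrival times $\Gamma_{k,1}<\Gamma_{k,2}<\cdots$.
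\item Let $\theta_{g,k}$ be the leader of fan $g$ in experiment $k$. There are angles $\bar\theta_g$, which do not depend on $k$, with the following property. Every subsequence has a further subsequence along which the variables $(\theta_{g,k}-\bar\theta_g)/\delta$ converge in law, jointly with the processes in (ii). The limit is the point of $o_g+q\mathbb Z$ nearest to $\xi_{g,k}$, where the $o_g$ are random offsets. Given the offsets and the Poisson processes, the $\xi_{g,k}$ are independent centered Gaussian variables with variances
\[
\sigma_k^2(u_g)=\sum_{t\ge1}\big(\log(u_g/\Gamma_{k,t})\big)_+^2 .
\]
\end{enumerate}
\end{lem}

Write $\Gl_T=\min_k\Gamma_{k,T}$ and $\Gu_T=\max_k\Gamma_{k,T}$, with $\Gamma_{k,0}=0$. Step $t$ of experiment $k$ is the interval $(\Gamma_{k,t-1},\Gamma_{k,t})$. Let $N(u)$ count the nulls that arrive before time $u$, and let $t(T)=\max\{t:\Gu_t\le\Gl_T\}$. Then $\U_T$ contains exactly $N(\Gl_T)$ nulls, and $\Ah(0.5,T)$ contains at most $N(\Gu_T)$ nulls. Moreover,
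\begin{equation}\label{eq:mature}
\text{a null that enters in a step $t\le t(T)$ of any experiment belongs to $\U_T$.}
\end{equation}
The strong law of large numbers gives, almost surely,
\begin{equation}\label{eq:lln}
\Gl_T/T\to1,\qquad t(T)/T\to1,\qquad N(\Gl_T)/T\to1/\eta,\qquad N(\Gu_T)/T\to1/\eta .
\end{equation}

Let $d=\lfloor K/2\rfloor+1$ be the size of a bare majority, and put $\alpha_K=1-d/K$. For $K\ge3$ we have $d<K$ and $1/4\le\alpha_K<1/2$. Also, $\alpha_{20}=0.45$.

\begin{lem}[Bare majorities]\label{lem:votes}
Fix $K\ge3$, an integer $\Lambda$, a time $u_0>0$ and finitely many \emph{sites} in $[u_0,\infty)$. Let each site be the target time of $\lceil q^{1/2-d}\rceil$ fans. In the limit of Lemma~\ref{lem:paths}, the conditional probability of the following event given $\Gu_1<u_0$ tends to one as $q\to0$, uniformly over the offsets:
\begin{enumerate}[label=(\alph*)]
\item no fan member is the leader or a neighbor of the leader in more than $d$ experiments;
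\item for every site and every set of $d$ experiments, at least $\Lambda$ fans at that site have the same leader in these $d$ experiments.
\end{enumerate}
\end{lem}

\begin{lem}[Nonsingular covariance]\label{lem:perturb}
Fix $K$ and $H$. The models~\eqref{eq:model} can be coupled with models in $\M$ that have the same active set and SNR, so that with probability tending to one each experiment includes the same columns in the same order up to its $H$th dummy.
\end{lem}

\subsection{Failure of the Calibrated Selector}

\begin{thm}[Worst-case FDR]\label{thm:main}
Let $K\ge3$, $0<\alpha<\alpha_K$, $\kappa\in[0,1]$ and $\mathrm{SNR}>0$, and assume~\eqref{eq:regime}. There are models in $\M$ with this SNR and $p_1\le\sqrt n\log^3n$ in which the calibrated selector with $L=p$ and the extended selector, each with floor $\kappa$, satisfy
\[
\liminf_{n\to\infty}\FDR\ge\min\{1,\alpha/\kappa\}.
\]
In particular, $\FDR\to1$ for the published selectors.
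\end{thm}

\begin{proof}
Take $\eta=1$. Fix $\varepsilon>0$, $c_0\in(2\alpha,1)$, and $\mu>0$ with $\alpha(1+\mu)>\kappa$. Let $\zeta\in(0,1)$ be so small that
\begin{equation}\label{eq:zeta}
\kappa x+2\zeta\le\alpha(\mu+x-\zeta)\quad\text{for all }x\in[0,1].
\end{equation}
This is possible because it suffices to check $x=0$ and $x=1$. Let $E_T$ count the steps $t\le t(T)$ in which experiment 1 includes a null. In the limit, the steps of one experiment contain a null independently with probability $1/2$. Hence $E_T/T\to1/2$ almost surely.

\emph{Step 1: Choice of the parameters.} We choose them in the following order, so that each event has limiting probability at least $1-2\varepsilon$.
\begin{enumerate}[label=(E\arabic*)]
\item Let $T_0$ be large. Put $B=\lceil\mu T_0\rceil$, $u_0=\sqrt{T_0}$ and $t_0=\min\{t:\Gl_t>u_0\}$. By the law of large numbers, we can require
\[
\Gu_1<u_0,\quad t_0+1\le\zeta T_0,\quad N(u_0)\le\zeta T_0,\quad \Gl_{T_0}<2T_0,\quad N(\Gl_T)\ge T-\zeta T_0\ \text{ for all }T\le T_0.
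\]
\item Let $h>0$ be so small that all steps $t\le T_0$ of all experiments are longer than $h$. The sites are the points of $h\mathbb Z\cap[u_0,2T_0]$.
\item Let $\Lambda$ be so large that $\Lambda\ge K(B+N(\Gl_{T_0}))$ and
\[
(\alpha_K-\alpha)\Lambda+c_0E_T>\alpha\big(B+N(\Gu_T)\big)\quad\text{for all }T\ge1 .
\]
This is possible because $c_0E_T-\alpha N(\Gu_T)\to\infty$ almost surely.
\item Place fans as in Lemma~\ref{lem:votes}, with $q$ so small that (a) and (b) hold. This fixes $G$. There are no singletons.
\item Let $H>T_0$ be so large that $c_0(E_H-2KG)>\alpha(B+N(\Gl_H))$.
\item Let $\bar u>2T_0$ be so large that $\Gu_H<\bar u$.
\end{enumerate}
We use these events only for $T\le H$, and only through the order of the entries and the coincidences among the leaders. In the limit, arrival times almost surely differ from each other and from the sites. By Lemmas~\ref{lem:paths} and~\ref{lem:perturb}, for all large $n$ the consequences drawn below therefore hold in a model from $\M$ with probability at least $1-13\varepsilon$. By~\eqref{eq:w}, $w_t\to1$ uniformly for $t\le H$. By (a), no fan member has more than $d$ votes, so
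\[
|\U_T|=B+N(\Gl_T)\quad\text{for }T\le H.
\]

\emph{Step 2: The set $\U_T$ is feasible for all $T\le T_0$.} Let $k$ satisfy $\Gamma_{k,T}=\Gl_T$, and let $t_0<t\le T$. Step $t$ of experiment $k$ lies in $(u_0,\Gl_T)$ and contains a site. All experiments pass this site before their $T$th dummy. Apply (b) to a set of $d$ experiments that includes $k$. We obtain $\Lambda$ members of $\Ah(0.5,T)$ that enter in step $t$ of experiment $k$. So the denominator of $\varrho_t$ is at least $\Lambda/K$. The numerators sum to at most $|\U_T|$, which gives $\sum_{t_0<t\le T}\varrho_t\le K|\U_T|/\Lambda\le1$. With~\eqref{eq:zeta},
\[
\Vh\le(1+o(1))(t_0+1+\kappa T)\le\kappa T+2\zeta T_0\le\alpha(\mu T_0+T-\zeta T_0)\le\alpha|\U_T| .
\]
The set $\Ah(0.75,1)$ consists of the strong variables and at most $N(u_0)$ nulls. Its estimate is at most $\zeta T_0+1\le2\zeta T_0\le\alpha B$. Thus the extended selector keeps $L=p$.

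\emph{Step 3: The loop stops at some $T\le H$.} Fan members enter in at most $2KG$ of the $E_H$ steps counted above. In each of the others, at least one variable enters, and by~\eqref{eq:mature} all entering variables belong to $\U_H$. These steps have $\varrho_t=1$ for $\U_H$. Hence $\Vh\ge c_0(E_H-2KG)>\alpha|\U_H|$.

\emph{Step 4: For $T\le H$, no feasible set contains a fan member.} By (a), a set $\Ah(v,T)$ that contains a fan member equals $\Ah(0.5,T)$. The site of this member has been passed by $d$ experiments. By (b), the set then contains $S\ge\Lambda$ fan members, and each has $1-\Phi_T(j)=\alpha_K$. For $\Ah(0.5,T)$, every nonempty step has share one. By~\eqref{eq:mature}, there are at least $E_T$ such steps. Therefore (E3) gives
\[
\Vh\ge\alpha_KS+c_0E_T>\alpha\big(S+B+N(\Gu_T)\big)\ge\alpha|\Ah(0.5,T)| .
\]

\emph{Step 5: Conclusion.} By Steps 3 and 4, the output contains at most $B$ actives. By Step 2, its size is at least $|\U_{T_0}|\ge B+(1-\zeta)T_0$. So, for large $n$,
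\[
\FDR\ge(1-13\varepsilon)\,\frac{(1-\zeta)T_0}{B+(1-\zeta)T_0}.
\]
The right side can be made arbitrarily close to $1/(1+\mu)$, and $\mu$ arbitrarily close to $(\kappa/\alpha-1)_+$. Every fixed choice of the parameters has $p_1=O(\sqrt n\log^2n)$. Letting the parameters vary slowly enough with $n$ proves the theorem.
\end{proof}

\subsection{Infinitely Many Random Experiments}

The theorem in~\cite{trex} is stated for the fixed-$T$ rule as $K\to\infty$. In this regime no fans are needed.

\begin{thm}[Fixed $T$ and large $K$]\label{thm:infinite}
Let $0<\alpha<1/2$, $\varepsilon>0$ and $\mathrm{SNR}>0$, and assume~\eqref{eq:regime}. There are constants $T$, $p_1$ and $K_0$ with the following property. For all large $n$, there is a model in $\M$ with this SNR and $p_1$ actives in which the fixed-$T$ rule with $L=p$ and $\kappa=0$ has $\FDR\ge1-\varepsilon$ for every $K_0\le K\le\infty$.
\end{thm}

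\begin{proof}
Let $\pi_i(u)=e^{-u}u^i/i!$ and $P_t(u)=\sum_{i<t}\pi_i(u)=\mathbb P(\Gamma_{1,t}>u)$. Fix $\varphi\in(1/2,1-\alpha)$ and $\zeta\in(0,\alpha/5)$, and put $\alpha'=\alpha-3\zeta$. Define $u_*$ by $P_T(u_*)=\varphi$, so that $u_*=T+O(\sqrt T)$. We use~\eqref{eq:model} with $B=\eta=1$ and
\[
G=\big\lceil1/\pi_{\lfloor\alpha'T\rfloor}(u_*)\big\rceil
\]
singletons, all with target time $u_*$. For large $T$, the ratio $\pi_i(u_*)/\pi_{i-1}(u_*)=u_*/i$ is at least two for $i\le(\alpha'+\zeta)T$. Also, $\pi_i(u_*)$ is unimodal in $i$, and $\pi_{T-1}(u_*)$ is of order $T^{-1/2}$. Hence, for some $c_1>0$,
\begin{equation}\label{eq:cluster}
G\pi_{t-1}(u_*)\le e^{-c_1T}\ \text{ for }t\le(\alpha'-\zeta)T,\qquad
G\pi_{t-1}(u_*)\ge e^{c_1T}\ \text{ for }(\alpha'+\zeta)T\le t\le T .
\end{equation}

\emph{Step 1: Approximation of the votes.} Assign the time $u_j=0$ to the strong variable, $u_j=u_*$ to the singletons, and $u_j=\tau(|Z_j|)$ to the nulls. Call an experiment regular if, for every $t\le T$, the variables that precede its $t$th dummy are exactly those whose $u_j$ is below the $t$th smallest of its dummy times $\tau(|Z_l|)$. By Lemma~\ref{lem:paths}, a given experiment is regular with probability tending to one. By Markov's inequality, the fraction of irregular experiments tends to zero in probability, uniformly in $K\le\infty$.

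The $t$th smallest dummy times are i.i.d.\ across experiments, are independent of the data, and converge in law to the continuous variable $\Gamma_{1,t}$. The Glivenko--Cantelli theorem now shows that, for fixed $T$ and all large $n$ and $K$,
\begin{equation}\label{eq:approx}
\max_{j}\max_{t\le T}|\Phi_t(j)-P_t(u_j)|\le e^{-T}/(G+2T+1)
\end{equation}
with probability as close to one as we wish. Below, $T\to\infty$, and $n$ and $K$ are large depending on $T$.

Put $\Sel_0=\Ah(1-\zeta,T)$. With probability tending to one, $\Sel_0$ contains the strong variable and all nulls with $u_j\le T-T^{2/3}$, but no singleton. The set $\Ah(0.5,T)$ contains all singletons and no null with $u_j>T+T^{2/3}$. Thus both sets contain $(1+o_P(1))T$ nulls. By~\eqref{eq:approx}, replacing $\Delta\Phi_t(j)$ by $\pi_{t-1}(u_j)$ changes any sum over a subset of $\Ah(0.5,T)$ by at most $2e^{-T}$.

\emph{Step 2: The output contains $\Sel_0$.} By~\eqref{eq:cluster}, the shares of $\Sel_0$ in the steps $t\ge(\alpha'+\zeta)T$ sum to $o_P(1)$. Its estimate is therefore at most
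\[
\zeta|\Sel_0|+(\alpha'+\zeta+o_P(1))T=(\alpha-\zeta+o_P(1))|\Sel_0| .
\]
So $\Sel_0$ is feasible, and the output $\Sel$ contains it.

\emph{Step 3: The output contains few singletons.} Let $\zeta T\le t\le(\alpha'-\zeta)T$. With probability tending to one, each of the intervals $[t,t+\sqrt T]$ contains the time of a null. By Stirling's formula, this null contributes at least a constant multiple of $T^{-1/2}$ to the numerator of $\varrho_t$. The set $\Ah(0.5,T)\setminus\Sel_0$ contributes an exponentially small amount to the denominator. For the singletons this is~\eqref{eq:cluster}. For the nulls it follows from $u_j>T-T^{2/3}$, $t\le T/2$ and the Poisson tail bound. Hence $\Sel$ has share $1-o_P(1)$ uniformly in these $(\alpha-5\zeta)T+O(1)$ steps.

If $\Sel$ contains $S$ singletons, its feasibility gives
\[
(1-\varphi-o(1))S+(\alpha-5\zeta-o_P(1))T\le\alpha\big(S+(1+o_P(1))T\big).
\]
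Thus $S/T\le5\zeta/(1-\varphi-\alpha)+o_P(1)$, while $\Sel$ contains $(1+o_P(1))T$ nulls. Choosing first $\zeta$ small and then $T$ large completes the proof.
\end{proof}

\begin{rmk}
In this example, the second sum in~\eqref{eq:vhat} is close to $\alpha T$ for the selected set. Computed from the nulls alone, it would be close to $T$. Assumption A-3 of~\cite{trex} equates these two quantities.
\end{rmk}

\subsection{Independent Predictors and Many Dummies}

When $L/p$ is large compared with $K$, many steps are empty. All increments $\Delta\Phi_t(j)$ of the selected variables vanish in such a step, so it is natural to drop it from~\eqref{eq:vhat}. This choice alone breaks FDR control, without any correlation.

\begin{thm}[Exact inflation for independent predictors]\label{thm:iid}
Let $K\ge2$, $\alpha\in(0,1)$ and $L=\eta p$ for a fixed integer $\eta\ge1$, and assume~\eqref{eq:regime}. Let $\bs\Sigma=\bs I$, with $B$ equal positive coefficients and a fixed $\mathrm{SNR}>0$. If $\kappa=0$ and empty steps have share zero, then the calibrated selector satisfies
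\[
\lim_{B\to\infty}\limsup_{n\to\infty}\Big|\FDR-\min\Big\{1,\frac\alpha\chi\Big\}\Big|=0,\qquad
\chi=1-\Big(\frac{\eta}{\eta+1}\Big)^K .
\]
\end{thm}

\begin{proof}
This is the model~\eqref{eq:model} with $G=0$, so we may work with the limit in Lemma~\ref{lem:paths} and with $w_t=1/\eta$. Let $I_t$ indicate that no experiment includes a null in step $t$. Given the dummies, its mean is $\exp(-A_t/\eta)$, where $A_t$ is the length of the union of the $K$ intervals that form step $t$.

The lengths of these intervals are independent standard exponential variables. Their left endpoints are independent and have densities bounded by $O(t^{-1/2})$. So the intervals are disjoint with probability tending to one, and $\mathbb E[I_t]\to(\eta/(\eta+1))^K=1-\chi$. The same argument with $2K$ intervals gives $\mathbb E[I_tI_{t'}]\to(1-\chi)^2$ as $t\to\infty$, uniformly in $t'>t$. By Chebyshev's inequality, $W_T=\sum_{t\le T}(1-I_t)$ satisfies $W_T/T\to\chi$ in probability.

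By~\eqref{eq:mature} and the convention for empty steps, the shares of $\U_T$ satisfy $W_{t(T)}\le\sum_{t\le T}\varrho_t\le W_T+1$. Write $T=x\eta B$. From~\eqref{eq:lln} and the monotonicity of $W_T$, we obtain, as $B\to\infty$,
\[
\frac{\Vh}{|\U_T|}=\frac{\chi x}{1+x}+o_P(1),\qquad N(\Gl_T)=(x+o_P(1))B,\qquad N(\Gu_T)=(x+o_P(1))B,
\]
uniformly for bounded $x$. If $\alpha<\chi$, the loop stops at $x=x_*+o_P(1)$, where $x_*/(1+x_*)=\alpha/\chi$. The output then consists of the $B$ actives and $(x_*+o_P(1))B$ nulls. If $\alpha\ge\chi$, the loop passes every fixed $x$ with probability tending to one. Then $\FDP\ge x/(1+x)-o_P(1)$ for every $x$.
\end{proof}

\begin{rmk}
For $K=20$ and $\alpha=0.1$, the limit is $0.100$, $0.117$, $0.257$, $0.554$ and $1$ for $L/p=1$, $10$, $40$, $100$ and $200$, respectively. In general $\chi\le K/(\eta+1)$, so the limit is at least $\min\{1,\alpha(\eta+1)/K\}$. The effect is negligible at $L=p$. It matters when virtual dummies~\cite{virtual} make large values of $L$ affordable. Scheidt and Muma~\cite{greedy} observe that the estimate can also fail to stop the loop for greedy solvers, although the FDR remains controlled in their simulations.
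\end{rmk}

\subsection{The Price of Deflation}

The lower bound in Theorem~\ref{thm:main} has the right order for every floor. The matching upper bound is a short application of known ideas: the reverse martingale argument of~\cite{storey}, in its form for counted dummies~\cite{wbc}, and averaging over runs as in~\cite{renbarber}.

\begin{thm}[Worst-case FDR with a floor]\label{thm:floor}
Consider a model in $\M$ with $p>n$, a fixed $L$, a finite $K$ and a floor $\kappa\in(0,1]$. Every rule that returns a feasible set $\Ah(v,T)$ with $T\le L$, or the empty set, satisfies
\begin{equation}\label{eq:upper}
\FDR\le\frac\alpha\kappa\cdot\frac p{p-n}\Big(1+\sqrt{1+L/p}\Big).
\end{equation}
Consequently, for $K\ge3$, $0<\alpha<\alpha_K$, $L=p$ and under~\eqref{eq:regime}, the calibrated selector satisfies
\[
\min\Big\{1,\frac\alpha\kappa\Big\}\le\liminf_{n\to\infty}\,\sup_{\M}\FDR\le\limsup_{n\to\infty}\,\sup_{\M}\FDR\le(1+\sqrt2)\,\frac\alpha\kappa .
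\]
\end{thm}

\begin{proof}
In each experiment, append the columns that never enter in a uniformly random order. Let $N_{k,T}$ count the nulls before the $T$th dummy, and put $M_{k,T}=LN_{k,T}/(pT)$. Let $D=\sum_{j\in\Sel}(1-\Phi_T(j))$ for the output $\Sel$, which we may assume to be nonempty. It contains at most $D+K^{-1}\sum_kN_{k,T}$ nulls. By feasibility and~\eqref{eq:w}, $\alpha|\Sel|\ge D+\kappa'Tp/L$, where $\kappa'=\kappa(p-n)/p\le1$. Hence
\begin{equation}\label{eq:pathwise}
\FDP\le\frac{\alpha}{\kappa'}\max\Big\{1,\frac1K\sum_{k=1}^K\max_{T\le L}M_{k,T}\Big\}.
\end{equation}

By exchangeability, the nulls and dummies of one experiment appear in a uniformly random order. The numbers of nulls in the $L+1$ gaps between the dummies are then exchangeable. So $(M_{k,T})_{T\le L}$ is a reverse martingale, with mean $m=Lp_0/(p(L+1))\le1$. The variance of the negative hypergeometric distribution gives
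\[
\Var[M_{k,1}]=\frac{L^2}{p^2}\cdot\frac{p_0L(p_0+L+1)}{(L+1)^2(L+2)}\le1+\frac Lp .
\]
Put $M^*=\max_T(M_{k,T}-m)_+$ and $M^\circ=M_{k,1}-m$. Integrating Doob's maximal inequality yields $\mathbb E[(M^*)^2]\le2\,\mathbb E[M^*M^\circ]$, that is, $\mathbb E[(M^*-M^\circ)^2]\le\mathbb E[(M^\circ)^2]$. Therefore $\mathbb E[M^*]=\mathbb E[M^*-M^\circ]\le\sqrt{1+L/p}$, which is the inequality of Dubins and Schwarz~\cite{dubins}. The maximum in~\eqref{eq:pathwise} has mean at most $1+\mathbb E[M^*]$, which proves~\eqref{eq:upper}. The lower bound is Theorem~\ref{thm:main}.
\end{proof}

\begin{rmk}
Let $K\ge3$ and $L=p$. Suppose that the calibrated selector with floor $\kappa>0$ and nominal level $\alpha'<\alpha_K$ controls the FDR asymptotically at level $\alpha<1$ over $\M$. Then $\alpha'\le\kappa\alpha$. The estimate with floor $\kappa$ is at least $\kappa$ times the estimate with floor one. So every set that this selector can return is already feasible at level $\alpha$ without any deflation.
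\end{rmk}

\section{Conclusion}\label{sec:conclusion}

Exact exchangeability of nulls and dummies does not make the LARS-based T-Rex selector control the FDR. At the usual target levels, its worst-case FDR over Gaussian linear models with independent nulls is one. The error comes from sharing the cost of the nulls with variables that are not selected. A floor on the shares limits the error, and for $L=p$ we have determined by how much, up to a factor $1+\sqrt2$.

The examples in Theorems~\ref{thm:main} and~\ref{thm:infinite} are asymptotic and use nearly collinear active variables. They do not conflict with the published simulations. It remains open how large the FDR can be at $L=p$ when the covariance of the actives is well conditioned, and whether Theorem~\ref{thm:main} extends to the Lasso path.

\appendix[Proofs]

\subsection{Proof of Lemma~\ref{lem:paths} (Limiting paths)}

The samples of $F_i$, $U_g$, $U_g'$, the noise, the nulls and the dummies are polynomially many independent standard Gaussian vectors. By a union bound, their squared norms are $n(1+\err)$ and their pairwise inner products are $\Ot(\sqrt n)$. The numbers $\ell$, $1/\varsigma$, $1/s$, $1/(1-c)$ and $b_g\sqrt n$ are bounded by powers of $\log n$. All statements below hold with probability tending to one. We write $\bs X_{g,\theta}$ for the sample of $X_{g,\theta}$ before normalization, and define it for all $\theta\in[-1,1]$.

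\emph{Step 1: The strong variables enter first.} Denote their normalized columns by $\bs f_i$. Suppose that the included columns form a proper subset of them. Since $\|\bs r\|\le\|\bs y\|$, the fitted coefficients are $O(\sqrt n)$. Every remaining strong column has $\ip{\bs f_i}{\bs r}=a\sqrt n+\Ot(1)$, so $\lambda$ is of order $\sqrt n$. Nulls and dummies have correlation $\Ot(1)$ with $\bs r$. Block members have absolute correlation at most $c|\ip{\bs f_1}{\bs r}|+\Ot(1)\le c\lambda+\Ot(1)<\lambda$. So the next column to enter is strong, and its sign is positive.

\emph{Step 2: Coordinates for the rest of the path.} Let $\bs P$ project onto the orthogonal complement of the strong columns. Let $\bs f$ be the vector in their span with $\ip{\bs f_i}{\bs f}=1$ for all $i$. From now on, $\bs r=\lambda\bs f+\bs P\bs r$. Put $\bs y'=\bs P\bs y$, so that $\|\bs y'\|=\sqrt n(1+\err)$.

For a null or dummy with unnormalized column $\bs d_j$, define $Z_j=\ip{\bs d_j}{\bs y'}/\|\bs y'\|$. Given the actives and $\bs y$, these scores are i.i.d.\ standard normal, and those of the dummies are independent of all the data. We have $\ip{\bs x_j}{\bs y'}=Z_j+\err$ and $\ip{\bs x_j}{\bs f}=\err$. By Mills' ratio, $L\,\mathbb P(\tau(|Z_j|)\le u)\to u$ for every $u>0$. Since $p_0/L\to1/\eta$, this proves (ii).

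Let $\bs Q_g$ be the $n\times2$ matrix of the samples of $(U_g,U_g')$, multiplied by $\bs P/\sqrt n$. Put $\bs z_g=\bs Q_g^\top\bs r$ and $\bs z_g^0=\bs Q_g^\top\bs y$. By~\eqref{eq:model},
\[
\bs z_g^0=(\lambda_g/\varsigma,\,0)^\top+O_P(1).
\]
Let $\phi_g=0$ for a singleton, and let $\phi_g$ be the angle of $\bs z_g^0$ for a fan. Put $R_g=\varsigma\ip{\bs e(\phi_g)}{\bs z_g^0}$. Then $\phi_g=o_P(1)$ and $R_g=\lambda_g+O_P(\varsigma)$. As $\ell\varsigma\to0$, we have $\tau(R_g)=u_g+o_P(1)$.

Define
\[
m_g(\theta)=\frac{\|\bs X_{g,\theta}\|-\ip{\bs X_{g,\theta}}{\bs f}}{s\sqrt n},\qquad
\psi_g(\theta)=\ip{\bs e(\theta)}{\bs z_g}-\lambda\,m_g(\theta).
\]
Both $\|\bs X_{g,\theta}\|^2/n-1$ and $\ip{\bs X_{g,\theta}}{\bs f}/\sqrt n+c$ are trigonometric polynomials of degree at most two with coefficients $\err$. Therefore
\begin{equation}\label{eq:m}
m_g=1/\varsigma+\err,\qquad m_g'=\err,\qquad m_g''=\err .
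\end{equation}
The two sides of the constraint~\eqref{eq:lars} for a block member are described by
\begin{align}
\ip{\bs X_{g,\theta}}{\bs r}-\lambda\|\bs X_{g,\theta}\|&=s\sqrt n\,\psi_g(\theta),\label{eq:plus}\\
\ip{\bs X_{g,\theta}}{\bs r}+\lambda\|\bs X_{g,\theta}\|&=s\sqrt n\,\ip{\bs e(\theta)}{\bs z_g}+\lambda\sqrt n\,\big(1-c+\err\big).\label{eq:minus}
\end{align}
So $\psi_g\le0$ on $\Theta_g$, and a member is tight with positive sign exactly when $\psi_g(\theta)=0$. It cannot be tight with negative sign while $\ip{\bs e(\theta)}{\bs z_g}\ge0$. Together with $\max_j|Z_j|\le3\ell/2$, this shows that only the strong columns enter at levels $\lambda\ge2\ell$.

\emph{Step 3: First-order description of the path.} Let $\tau(\lambda_-)=\bar u$, and consider $\lambda\in[\lambda_-,2\ell]$ in one experiment. Let $\mathcal J$ be the set of its nulls and dummies with $|Z_j|\ge\lambda_--1/\ell$. By (ii), $|\mathcal J|=O_P(1)$. We prove the following statement by induction over the entries.
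\begin{quote}
$(*)$ Every tight column is strong, or belongs to $\mathcal J$, or is a block member with positive sign. A block has at most two tight members, and two such members are grid neighbors.
\end{quote}
Assume that the columns included so far are of this form, and consider the path up to and including the next entry level. We can write
\begin{equation}\label{eq:resid}
\bs P\bs r=\bs y'-\sum_{j\in\mathcal J}\gamma_j\bs P\bs x_j-\sum_g\bs Q_g\bs h_g .
\end{equation}
Here $\gamma_j=0$ for every null or dummy that is not included, and $\bs h_g$ lies in the span of the vectors $\bs e(\theta)$ of the included members of block $g$. Let $D$ be the Euclidean norm of all these coefficients. By near-orthogonality, for all nulls and dummies $j$ and all blocks $g$,
\begin{equation}\label{eq:first}
\ip{\bs x_j}{\bs r}=Z_j-\gamma_j+\err(1+D),\qquad \bs z_g=\bs z_g^0-\bs h_g+\err D .
\end{equation}

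For an included $j$, the left side of the first equation is $\pm\lambda$. If block $g$ has exactly one included member $\theta_1$, then $\psi_g(\theta_1)=0$ gives
\begin{equation}\label{eq:one}
\bs h_g=\big(\ip{\bs e(\theta_1)}{\bs z_g^0}-\lambda/\varsigma+\err(1+D)\big)\,\bs e(\theta_1).
\end{equation}
Suppose that a neighbor of $\theta_1$ is included as well. By Rolle's theorem, $\psi_g'(\theta)=0$ at some $\theta$ within $q\delta$ of $\theta_1$. By~\eqref{eq:m}, $\ip{\bs e'(\theta)}{\bs z_g}=\err$ and $\ip{\bs e(\theta_1)}{\bs z_g}=\lambda/\varsigma+\err$. Hence
\begin{equation}\label{eq:two}
\bs z_g=(\lambda/\varsigma)\,\bs e(\theta_1)+\err .
\end{equation}
Equations~\eqref{eq:first}--\eqref{eq:two} give $D\le\Ot(1)+\err D$, so $D=\Ot(1)$. This bound is derived afresh on each segment of the path, so errors do not accumulate.

By~\eqref{eq:first}, a null or dummy enters at level $|Z_j|+\err$, with the sign of $Z_j$. Until block $g$ enters, $\bs z_g=\bs z_g^0+\err$. For a fan, we then have $\psi_g'(\phi_g)=\err$ and, since $\cos1>1/2$, also $\psi_g''\le-\ell/(3\varsigma)$ on $[-1,1]$. Thus, for both kinds of block, the maximum of $\psi_g$ over $\Theta_g$ is attained at $\phi_g+\err$ and equals $(R_g-\lambda)/\varsigma+\err$. The first member therefore enters at level $R_g+\err$, and $\theta_1=\phi_g+\err$. Substituting into~\eqref{eq:first}--\eqref{eq:two}, we find in all cases
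\begin{equation}\label{eq:coef}
\gamma_j=\sgn(Z_j)(|Z_j|-\lambda)_++\err,\qquad
\bs h_g=\varsigma^{-1}(R_g-\lambda)_+\,\bs e(\phi_g)+\err .
\end{equation}
It follows that
\[
\ip{\bs e(\theta)}{\bs z_g}=\varsigma^{-1}\min\{R_g,\lambda\}\cos(\theta-\phi_g)+\err\ge\ell/(3\varsigma),
\]
for $\theta\in[-1,1]$ if $g$ is a fan and for $\theta=0$ if it is a singleton. By~\eqref{eq:minus}, no block member is tight with negative sign. For a fan, $\psi_g''=-\ip{\bs e(\theta)}{\bs z_g}+\err<0$. A strictly concave function that is nonpositive on the grid vanishes at no more than two grid points, and two such points are neighbors. Finally, a null or dummy $j\notin\mathcal J$ has $|\ip{\bs x_j}{\bs r}|\le\lambda_--1/\ell+\err<\lambda$. This proves $(*)$. Applying $\tau$ to the entry levels proves (i).

\emph{Step 4: The leaders.} Fan $g$ enters experiment $k$ at a level $R_g+\err$, at which $\bs h_g=\bs0$. Multiply~\eqref{eq:resid} by $\bs Q_g^\top$ and insert~\eqref{eq:coef}. The products $\bs Q_g^\top\bs x_j$ and $\bs Q_g^\top\bs Q_{g'}$, $g'\ne g$, are $\err$. So the errors in~\eqref{eq:coef} contribute only $\Ot(1/n)$, and
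\begin{equation}\label{eq:second}
\bs z_g=\bar{\bs z}_g+\frac{\bs\xi_{g,k}}{\ell\sqrt n}+\Ot(1/n),\qquad
\bs\xi_{g,k}=-\sum_l\sgn(Z_l)\,\ell\,(|Z_l|-R_g)_+\,\sqrt n\,\bs Q_g^\top\bs x_l .
\end{equation}
The sum runs over the dummies of experiment $k$. The vector
\[
\bar{\bs z}_g=\bs z_g^0-\sum_{j\text{ null}}\sgn(Z_j)(|Z_j|-R_g)_+\,\bs Q_g^\top\bs x_j-\sum_{g'\ne g}\varsigma^{-1}(R_{g'}-R_g)_+\,\bs Q_g^\top\bs Q_{g'}\bs e(\phi_{g'})
\]
equals $\bs z_g^0+\err$ and does not involve any dummy.

Write $\bs d_l=Z_l\bs y'/\|\bs y'\|+\bs d_l^\perp$. Condition on all Gaussian vectors that generate the data and on all scores. The $\bs d_l^\perp$ are then independent standard Gaussian vectors in the orthogonal complement of $\bs y'$. Since $\bs Q_g^\top\bs y'/\|\bs y'\|=\err$, we have $\sqrt n\,\bs Q_g^\top\bs x_l=\bs Q_g^\top\bs d_l^\perp+\err$, and the Gaussian vector $(\bs Q_g^\top\bs d_l^\perp)_{g\le G}$ has covariance $\bs I+\err$. Furthermore,
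\[
\ell\,(|Z_l|-R_g)_+=\big(\log(\tau(R_g)/\tau(|Z_l|))\big)_+ .
\]
Hence the vectors $\bs\xi_{g,k}$ are tight. Their second coordinates $\xi_{g,k}$ are asymptotically conditionally independent centered Gaussian variables with the variances in (iii).

Let $\bar\theta_g$ maximize $\bar\psi_g(\theta)=\ip{\bs e(\theta)}{\bar{\bs z}_g}-R_gm_g(\theta)$ over $[-1,1]$. Then $\bar\theta_g=o_P(1)$ and $\bar\psi_g'(\bar\theta_g)=0$. Within $O(\delta)$ of $\bar\theta_g$, we have $\bar\psi_g''=-(1+o_P(1))\ell/\varsigma$ and $\bs e'(\theta)=(0,1)^\top+o_P(1)$. Note that $\delta\ell/\varsigma=1/(\ell\sqrt n)$ and, at the entry level, $(\lambda-R_g)m_g'=\Ot(1/n)$. So~\eqref{eq:second} gives
\[
\ell\sqrt n\;\psi_g'(\bar\theta_g+x\delta)=\xi_{g,k}-x+o_P(1),
\]
uniformly for bounded $x$. The leader maximizes the concave function $\psi_g$ over the grid. In the variable $x$, the grid is $o_g+q\mathbb Z$, where $o_g\in[0,q]$ does not involve any dummy. Integrating the last display between neighboring grid points shows that the leader is the grid point nearest to $\xi_{g,k}+o_P(1)$. The offsets are bounded, so joint limits exist along subsequences. This proves (iii).\hfill$\square$

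\subsection{Proof of Lemma~\ref{lem:votes} (Bare majorities)}

Condition on the offsets and on Poisson processes with $\Gu_1<u_0$. The finitely many numbers $\sigma_k(u)$, for sites $u$, are then positive and finite. The constants below depend only on these numbers and on $K$.

If a fan violates (a), then $d+1$ of its independent variables $\xi_{g,k}$ lie within $3q$ of each other. Their densities are bounded, so this has probability $O(q^d)$. A union bound over all fans gives $O(q^{1/2})$.

For (b), fix a site and $d$ experiments, and let $q\le1/2$. At least $1/q$ of the nearest-point cells of $o_g+q\mathbb Z$ lie in $[-1,1]$. Each of them has probability at least $c_2q$ in each experiment, for some $c_2>0$. So a fan has the same leader in the $d$ experiments with probability at least $c_2^dq^{d-1}$. These events are independent across fans, and their expected number is at least $c_2^dq^{-1/2}\to\infty$. By Chebyshev's inequality, at least $\Lambda$ of them occur with probability tending to one.

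There are finitely many sites and sets of experiments, and the bounds do not involve the offsets. Dominated convergence completes the proof.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:perturb} (Nonsingular covariance)}

Given linearly independent included columns and their signs, the residual is $\bs r(\lambda)=\bs r_0+\lambda\bs r_1$. Here $\bs r_0$ is the least squares residual of $\bs y$, and $\bs r_1$ depends only on these columns and signs. Both vectors are continuous in the data.

We first exclude ties. By $(*)$ and near-orthogonality, the tight columns are linearly independent up to time $\bar u$, with probability tending to one. Fix included columns, two further columns $j,j'$, and signs for all of them, such that all these columns are linearly independent. Given the columns, the pair $(\ip{\bs x_j}{\bs r_0},\ip{\bs x_{j'}}{\bs r_0})$ has a density in $\mathbb R^2$, because $\bs y$ has one. For $j$ and $j'$ to become tight together, this pair must lie on a fixed line, which has probability zero. There are finitely many choices of columns and signs, and $\bar u$ is arbitrary. So, with probability tending to one, exactly one new constraint is tight at each entry level up to the $H$th dummy.

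On each segment of such a path, the constraints are affine in $\lambda$. The entering one is slack at the start, so it is reached with nonzero slope. Those of the other columns not yet included are slack at both ends. By induction over the segments, the order of entry is unchanged by sufficiently small changes of the data.

Now replace every fan member $X$ by $\sqrt{1-\iota^2}\,X+\iota W$, with a fresh standard normal variable $W$ for each member. Rescale $\bs\beta$ to preserve the SNR. For $0<\iota<1$, the resulting model belongs to $\M$. For fixed $n$, its data converge almost surely to the original data as $\iota\to0$. Choosing $\iota=\iota_n$ small enough proves the lemma.\hfill$\square$

\end{document}
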